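# Feedback-Free Local Exponential Stabilization of Mixed-Autonomy Traffic on a Ring Road

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variations in the spacing policy of Autonomous Vehicles (AVs) are usually treated as a disturbance that a feedback controller must reject. This paper shows that, on a ring road, coordinated variations can take the place of the controller. We consider the nonlinear two-class Aw-Rascle-Zhang model of AVs and Human-driven Vehicles (HVs), whose linearization carries undamped waves at every wavelength. Vehicle speeds are continuous when the AV settings change. Whenever the two classes have distinct positive equilibrium speeds, we construct an arbitrarily small loop in the plane of two AV settings, the spacing and the free-flow speed. If the AVs follow this loop slowly, every sufficiently small $H^2$ perturbation of uniform flow stays free of shocks and decays exponentially. No traffic state is measured. If a slow cyclic Markov chain with enough modes follows the loop, the linearized system is mean-square exponentially stable, while the time-reversed chain makes it unstable. When the AVs are the faster class, one loop serves any compact set of densities, ring lengths and driver parameters. No small $C^1$ modulation stabilizes the linearized system exponentially if the spacing is held constant or the HVs are absent. The proof combines a geometric phase, a duality argument and Lyapunov analysis. The decay rate is estimated by a line integral and may be small.

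## 1 Introduction

Stop-and-go waves waste time and fuel, and they appear even on a closed ring without a bottleneck [19]. A wave cannot leave a ring, which has made the ring the standard test of whether Autonomous Vehicles (AVs) can calm a flow of Human-driven Vehicles (HVs). Experiments [18] and theory [11,27] show that they can when they run a dedicated feedback law. An ordinary cruise controller, however, offers only two settings: the following distance and the set speed. We ask what can be achieved by changing these alone.

At the macroscopic scale, traffic waves are described by the Aw-Rascle-Zhang (ARZ) model [3,22]. Yu and Krstic [21] stabilized its linearization by backstepping ramp metering. Mohan and Ramadurai [15] coupled several vehicle classes through the area occupancy, and Burkhardt et al. [6] designed boundary controllers for two classes. Bekiaris-Liberis and Delis [4] used the time gap as a distributed input. All these controllers measure the traffic state.

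Hyperbolic systems with Markov jumping parameters were studied in [2,23]. Our starting point is the work of Zhang, Yu, Auriol and Pereira [26]. They let the AV spacing in the two-class model follow a Markov chain, and they study the mean-square stability of the linearized system under a nominal backstepping controller when the spacing is close to nominal on average. Later papers add learned kernels [24] and input delay [25]. In this line of work the variation is a disturbance, measured by its mean size. What the variation itself does to the traffic is left open.

That parameter variations can stabilize is known for ordinary differential equations, through vibrational control [14] and stabilization by noise [1]. The closest traffic result we know is that of Gaididei et al. [9], where fast modulation of the safety distance shifts the instability region of a car-following model. Our mechanism is different. A slow cycle of parameters changes the amplitude of a mode by a geometric factor [5,10], and Lane et al. [13] used this to obtain sustained gain in a pair of oscillators. For a traffic PDE, one cycle must damp two families of waves at infinitely many wavelengths. The usual route to decay for balance laws is the Shizuta–Kawashima condition [17] (see [7] for non-autonomous coefficients), and it fails here at every constant setting.

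The main result of this paper is that a prescribed cycle of the two AV settings stabilizes the nonlinear mixed-traffic model on a ring, locally and exponentially, with no sensor and no ramp. The cycle can be arbitrarily small, but it must be slow. The result holds for every ring length and every penetration rate strictly between zero and one, in free or congested traffic, provided the two equilibrium speeds are positive and distinct. It persists when the model is made weakly unstable at every constant setting. It also holds for Markov cycling with enough modes, in mean square for the linearized system and with high probability for the nonlinear one. The reversed cycle is destabilizing, so the mean deviation of the spacing cannot determine its effect. Finally, for small $C^1$ modulations, both vehicle classes are needed, the spacing must vary, and for some parameters the set speed must vary too. To our knowledge this is the first feedback-free stabilization theorem for this model.

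Section 2 presents the model and diagonalizes its linearization. Section 3 designs the cycle and states the two theorems, which Section 4 proves. Section 5 discusses computation, and Section 6 lists open questions.

## 2 Mixed-autonomy traffic model with time-varying settings

### 2.1 General model

Let $n=1$ denote HVs and $n=2$ AVs, with densities $\rho_n(x,t)$ and speeds $v_n(x,t)$ on the ring $\mathbb R/L\mathbb Z$. As in [26], the impact area $a_n$ is an increasing affine function of the spacing of class $n$. The area occupancy and the equilibrium speeds are

$$AO=\frac{a_1\rho_1+a_2\rho_2}{W},\qquad V_{e,n}=V_n\Big(1-\big(AO/\overline{AO}_n\big)^{\gamma_n}\Big).\tag{1}$$

The *setting* is $u=(\theta,\nu)=(\ln a_2,\ln V_2)$, in fixed units. It is common to all AVs and depends only on time. With $\Gamma_n=1/\iota_n$ the inverse relaxation times, the dynamics are

$$\partial_t\rho_n+\partial_x(\rho_nv_n)=0,\tag{2}$$

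$$(\partial_t+v_n\partial_x)v_n-\frac1{1+\mu}\sum_{m=1}^2\frac{\partial V_{e,n}}{\partial\rho_m}(\partial_t+v_n\partial_x)\rho_m=\Gamma_n(V_{e,n}-v_n).\tag{3}$$

For $\mu=0$ and a constant setting, these are the equations of [6,26]. A value $\mu>0$ describes drivers who anticipate too little. Densities and speeds are continuous in time when the setting changes.

A *loop* is a smooth map $\mathcal C:\mathbb R/\mathbb Z\to\mathbb R^2$. Given $\omega>0$, we set $u(t)=\mathcal C(\phi(t))$ and consider two schedules.

- **Periodic schedule** (written $N=\infty$): $\dot\phi=\omega$.
- **Markov schedule** with $N$ modes: $\phi$ takes values in $(N^{-1}\mathbb Z)/\mathbb Z$ and jumps by $1/N$ at rate $\omega N$.

Let $\rho_n^*$ be the mean initial density, which (2) conserves, and put $v_n^*(u)=V_{e,n}(\rho^*,u)$. The remaining parameters form the vector

$$p=(L,\rho_1^*,\rho_2^*,a_1,W,V_1,\overline{AO}_1,\overline{AO}_2,\gamma_1,\gamma_2,\iota_1,\iota_2)\in(0,\infty)^{12}.$$

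**Assumption 1.** $\mathcal P$ is a compact set of parameter vectors. At the nominal setting $u_0=(\theta_0,\nu_0)$, both $v_1^*$ and $v_2^*$ are positive on $\mathcal P$, and one of the following holds:

- (A) $v_2^*>v_1^*$ throughout $\mathcal P$;
- (B) $\mathcal P$ is a single point and $v_1^*>v_2^*$.

Thus every single parameter vector with distinct positive equilibrium speeds is covered.

### 2.2 Linearization

The uniform flow is $(\rho^*,\bar v(t))$, where

$$\dot{\bar v}_n=-\Gamma_ne_n,\qquad e_n=\bar v_n-v_n^*(u),\qquad e(0)=0.\tag{4}$$

The deviation $z=(\tilde\rho,\tilde v)=(\rho-\rho^*,v-\bar v)$ always has $\int\tilde\rho\,dx=0$. Eliminating $\partial_t\rho$ from (3) gives

$$z_t+\mathbf J(z)z_x=\mathbf G(z),\qquad\mathbf G(0)=0,\tag{5}$$

with coefficients that depend smoothly on $(z,u,\bar v)$. The matrix $\mathbf J(z)$ is obtained from $\mathbf J(0)$ by replacing $(\rho^*,\bar v)$ with $(\rho,v)$.

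Define the positive numbers

$$g_n=-\frac1{(1+\mu)W}\frac{\partial V_{e,n}}{\partial AO}\Big|_{\rho^*},\qquad c_n=a_n\rho_n^*g_n,$$

and the matrices $\beta=ga^{\mathsf T}$, $D=\operatorname{diag}(\bar v_n)$, $P=\operatorname{diag}(\rho_n^*)$ and $\Gamma=\operatorname{diag}(\Gamma_n)$. The linearization of (5) is

$$\begin{aligned}\tilde\rho_t+D\tilde\rho_x+P\tilde v_x&=0,\\ \tilde v_t+D\tilde v_x+\beta\tilde\rho_t+D\beta\tilde\rho_x&=-\Gamma\big(\tilde v+(1+\mu)\beta\tilde\rho\big).\end{aligned}\tag{6}$$

For $\mu=0$ and $\bar v=v^*$, this is the mode-wise linearization of [26].

### 2.3 Analysis of the system (6) at a frozen setting

From now on, $p$ ranges over a compact neighborhood of $\mathcal P$, $|\mu|\le1/2$, and $u$ ranges over a closed disc $\mathcal D$ centered at $u_0$. By (4), $\bar v$ stays in the smallest rectangle $\mathcal B$ containing $v^*(\mathcal D)$. We take the neighborhood and the disc so small that $\bar v_1\ne\bar v_2$ on $\mathcal B$.

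Freeze $(u,\bar v)$, and put $w=\tilde v+\beta\tilde\rho$ and $A=D-P\beta$. Then

$$\tilde\rho_t+A\tilde\rho_x+Pw_x=0,\qquad w_t+Dw_x=-\Gamma w-\mu\Gamma\beta\tilde\rho.\tag{7}$$

With $S=\operatorname{diag}\big(\sqrt{a_n/(\rho_n^*g_n)}\big)$, the matrix $SAS^{-1}=D-\sqrt c\,\sqrt c^{\,\mathsf T}$ is symmetric. Its eigenvalues $\lambda_3,\lambda_4$ are the roots of

$$Q(\lambda)=y_1y_2-c_1y_2-c_2y_1,\qquad y_n=\bar v_n-\lambda.\tag{8}$$

They satisfy $\lambda_4<\min_n\bar v_n<\lambda_3<\max_n\bar v_n$. We also write $\lambda_n=\bar v_n$ for $n=1,2$, so the four speeds are distinct.

For $j=3,4$, let $y_n^j=\bar v_n-\lambda_j$, and let $o^j$ be the unit eigenvector positively proportional to $(\sqrt{c_n}/y_n^j)_n$. Then $r^j=S^{-1}o^j$ and $\ell^j=(o^j)^{\mathsf T}S$ are right and left eigenvectors of $A$. Set

$$\pi_n^j=(o_n^j)^2=\frac{c_n/(y_n^j)^2}{\sum_mc_m/(y_m^j)^2},\qquad\sigma^j=\frac{c_2}{y_2^j}=1-\frac{c_1}{y_1^j}.$$

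The eigenvalue equation gives $r_n^j=\rho_n^*g_n(a^{\mathsf T}r^j)/y_n^j$. In particular $a_2r_2^j=\sigma^ja^{\mathsf T}r^j$.

Let $\hat z$ be the Fourier coefficient of $z$ at a wavenumber $k\in(2\pi/L)\mathbb Z\setminus\{0\}$, and put $\xi=1/k$. Define $Z=\mathbf T\hat z$ by

$$Z_n=\hat w_n\ \ (n=1,2),\qquad Z_j=\ell^j\hat\rho+m^j\hat w\ \ (j=3,4),\qquad m_n^j=-\frac{\ell_n^j\rho_n^*}{y_n^j-\mathrm i\Gamma_n\xi}.\tag{9}$$

Since $y_n^j\neq0$, both $\mathbf T$ and $\mathbf T^{-1}$ are smooth in $(\xi,u,\bar v)$ for $|\xi|\le L/2\pi$, *including* $\xi=0$. This is the source of all uniformity in $k$ below. Substitution in (7) gives

$$\dot Z=(\Lambda+\mu B)Z,\qquad\Lambda=-\mathrm ik\operatorname{diag}(\lambda_1,\dots,\lambda_4)-\operatorname{diag}(\Gamma_1,\Gamma_2,0,0),\tag{10}$$

where $B$ is smooth on the same set. At $\xi=0$, the matrix $\mathbf T$ is real and diagonalizes $\mathbf J(0)$. The expression for $r_n^j$ also gives

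$$m_n^jg_n\,a^{\mathsf T}r^j=-\pi_n^j\,\frac{y_n^j}{y_n^j-\mathrm i\Gamma_n\xi}.\tag{11}$$

### 2.4 Constant settings, well-posedness, and control objective

For $\mu=0$ and a constant setting, (10) shows that the families $j=3,4$ are undamped at every wavenumber. By (11), $B_{jj}=\sum_n\Gamma_n\pi_n^j$ at $\xi=0$. The gaps between the entries of $\Lambda$ grow like $|k|$, so the growth rates of these two families tend to $\mu\sum_n\Gamma_n\pi_n^j$ as $k\to\infty$. Hence every constant setting is exponentially unstable when $\mu>0$.

For small $z$, system (5) is strictly hyperbolic with a smooth symmetrizer. We use the standard local theory [12], [20, Ch. 16]. Small $H^2$ data generate a unique solution in $C([0,T];H^2)\cap C^1([0,T];H^1)$. It depends continuously on the data, preserves $H^3$ regularity, and extends as long as its $H^2$ norm stays below a fixed threshold. For a Markov schedule we apply this between jumps, which almost surely do not accumulate.

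Our objective is to choose $\mathcal C$ and $\omega$, independently of the initial deviation, so that $z$ decays exponentially.

**Remark 1.** Continuity of the speeds matters. Suppose instead that $v_n-V_{e,n}$ were kept continuous, so that the speeds jumped with the setting. For $\mu=0$ the subspace $w=0$ would then be invariant. On it, $\dot{\hat\rho}=-\mathrm ikA\hat\rho$ preserves volume, and no schedule could stabilize. The analysis in [26] also keeps $z$ continuous at jumps.

## 3 Schedule design and exponential stabilization

### 3.1 Geometric damping

When $(u,\bar v)$ varies, the equation for $Z$ acquires the matrix of one-forms $M=(\mathrm d\mathbf T)\mathbf T^{-1}$. Its diagonal determines how the undamped amplitudes change.

**Lemma 1.** For $j=3,4$, the form $\mathcal A_j=\operatorname{Re}M_{jj}$ is

$$\mathcal A_j=\sum_{n=1}^2\pi_n^j\Big[\tfrac12\,\mathrm d\ln\frac{a_n}{g_n}-f_n^j\big(\mathrm d\ln g_n+\sigma^j\mathrm d\theta\big)\Big],\qquad f_n^j=\frac{(y_n^j)^2}{(y_n^j)^2+\Gamma_n^2\xi^2}.\tag{12}$$

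Moreover, the diagonal of $M^n=(\partial_{\bar v_n}\mathbf T)\mathbf T^{-1}$ has zero real part.

**Proof.** The $j$th column of $\mathbf T^{-1}$ has $\hat\rho=r^j$ and $\hat w=0$. Differentiating (9) at fixed $\hat z$ therefore gives

$$M_{jj}=(\mathrm d\ell^j)r^j+m^j(\mathrm d\beta)r^j.$$

Since $|o^j|=1$, the first term equals $\sum_n\pi_n^j\,\mathrm d\ln S_{nn}$. The second equals $\sum_nm_n^jg_n(a^{\mathsf T}r^j)(\mathrm d\ln g_n+\sigma^j\mathrm d\theta)$. Taking real parts with (11) proves (12). This formula contains no $\mathrm d\bar v$, and the first two rows of $\mathbf T$ do not depend on $\bar v$. The last claim follows. ∎

Let $\underline\Gamma=\min_n\Gamma_n$. The matrices $M^n$ are bounded, so we may shrink $\mathcal D$ until

$$2\sum_n\Gamma_n|e_n|\,\|M^n\|\le\underline\Gamma\qquad\text{on }\mathcal D\times\mathcal B.\tag{13}$$

Restricted to $\bar v=v^*(u)$, the form $\mathcal A_j$ is defined at all settings with $v_1^*\ne v_2^*$. Its *curvature* $\kappa_j$ and its *holonomy* $\mathfrak a_j$ along a loop are given by

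$$\mathrm d\mathcal A_j=\kappa_j\,\mathrm d\theta\wedge\mathrm d\nu,\qquad\mathfrak a_j(\xi)=\oint_{\mathcal C}\mathcal A_j.\tag{14}$$

Both are even in $\xi$. We need a loop whose holonomy is negative for both families and all wavenumbers.

### 3.2 Design of the loop

Throughout this subsection $\mu=0$. We first find such a loop far from $u_0$. These remote settings are only a device in the proof, and the schedule never visits them.

**Lemma 2.** Under Assumption 1, let

$$\square_\varepsilon=[\ln\varepsilon,\ln\varepsilon+1]\times[-4\ln\varepsilon,-4\ln\varepsilon+1].$$

For all small $\varepsilon$, we have $\iint_{\square_\varepsilon}\kappa_j\,d\theta\,d\nu<0$ for $j=3,4$, all $p\in\mathcal P$ and all $|\xi|\le L/2\pi$.

**Proof.** All estimates below are uniform in $p$ and $\xi$. The quantities $v_1^*$, $c_1$, $g_1$ and $q=c_2/v_2^*$ depend on $\theta$ only. On $\square_\varepsilon$,

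$$v_1^*=v_\circ+O(\varepsilon),\quad c_1=c_\circ+O(\varepsilon),\quad v_2^*=\psi_\circ\mathrm e^\nu(1+O(\varepsilon)),\quad q=q_\circ\mathrm e^\theta(1+O(\varepsilon)).$$

The four constants are positive, because the equilibrium speeds are positive at $u_0$ and increase as $a_2$ decreases. Thus $v_2^*\asymp\varepsilon^{-4}$ and $c_2\asymp\varepsilon^{-3}$. Also

$$\mathrm d\ln g_1=b_1(\theta)\mathrm d\theta,\qquad\mathrm d\ln g_2=\mathrm d\nu+b_2(\theta)\mathrm d\theta,\qquad b_n=O(\varepsilon).$$

Put $\eta=(q_\circ/\psi_\circ)\mathrm e^{\theta-\nu}\asymp\varepsilon^5$, so that $c_2/(v_2^*)^2=\eta+O(\varepsilon^6)$. We drop the superscript $j$.

*Family 4.* Here $y_2>v_2^*-v_1^*$, so $\sigma=O(\varepsilon)$. Then $y_1=c_1/(1-\sigma)$ gives $\lambda_4=v_\circ-c_\circ+O(\varepsilon)$. Consequently

$$\sigma=q+(v_\circ-c_\circ)\eta+O(\varepsilon^6),\qquad\pi_2=c_\circ\eta+O(\varepsilon^6),\qquad f_2=1+O(\varepsilon^8).$$

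Since $y_1=c_1/(1-q)+O(\varepsilon^5)$, we have $f_1=F(\theta)+O(\varepsilon^5)$, where $F=F_\circ+O(\varepsilon)$ for a constant $F_\circ\in[0,1]$. The bracket with $n=1$ in (12) is $O(\varepsilon)$, so replacing $\pi_1$ by $1$ and $f_1$ by $F$ costs $O(\varepsilon^6)$. Up to the exact form $-[\frac12b_1+F(b_1+q)]\mathrm d\theta$, we obtain

$$\mathcal A_4=-F_\circ(v_\circ-c_\circ)\eta\,\mathrm d\theta+c_\circ\eta\big(\tfrac12\mathrm d\theta-\tfrac32\mathrm d\nu\big)+O(\varepsilon^6).$$

Now $\mathrm d(\eta\,\mathrm d\theta)=\mathrm d(\eta\,\mathrm d\nu)=\eta\,\mathrm d\theta\wedge\mathrm d\nu$. Stokes' theorem gives

$$\iint_{\square_\varepsilon}\kappa_4=\oint_{\partial\square_\varepsilon}\mathcal A_4=-\big[F_\circ v_\circ+(1-F_\circ)c_\circ\big]\iint_{\square_\varepsilon}\eta+O(\varepsilon^6)<0.$$

*Family 3.* The trace of $A$ gives $\lambda_3=v_2^*-c_2+O(1)$. Hence $y_2=c_2+O(1)$ and $y_1=-v_2^*(1+O(\varepsilon))$. It follows that

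$$\pi_1=O(\varepsilon^5),\qquad f_2=1+O(\varepsilon^6),\qquad\sigma=1+(c_\circ/\psi_\circ)\mathrm e^{-\nu}+O(\varepsilon^5).$$

Up to an exact form, $\mathcal A_3=-(c_\circ/\psi_\circ)\mathrm e^{-\nu}\mathrm d\theta+O(\varepsilon^5)$. Therefore

$$\iint_{\square_\varepsilon}\kappa_3=-\frac{c_\circ}{\psi_\circ}\iint_{\square_\varepsilon}\mathrm e^{-\nu}+O(\varepsilon^5)<0,$$

since $\mathrm e^{-\nu}\asymp\varepsilon^4$. ∎

Duality and analytic continuation now carry this information back to an arbitrarily small disc around $u_0$. Define

$$\Xi_L=\{L/(2\pi i):i=1,2,\dots\}\cup\{0\},\qquad\mathcal I=\{(j,p,\xi):j\in\{3,4\},\ p\in\mathcal P,\ \xi\in\Xi_L\}.$$

The set $\mathcal I$ is compact. For each $u\in\mathcal D$, the curvature defines a function $\kappa(u)\in C(\mathcal I)$.

**Lemma 3.** Under Assumption 1, there is a loop in $\mathcal D$ whose holonomy is strictly negative on $\mathcal I$.

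**Proof.** We claim that there are finitely many interior points $u_i$ of $\mathcal D$ and real numbers $\alpha_i$ with

$$\sum_i\alpha_i\kappa(u_i)<0\quad\text{on }\mathcal I.\tag{15}$$

*Step 1: duality.* Suppose not. Then the span of the functions $\kappa(u)$ misses the open convex cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, there is a nonzero positive measure $\mathfrak m$ on $\mathcal I$ such that

$$\Phi(u):=\int_{\mathcal I}\kappa(u)\,d\mathfrak m=0\tag{16}$$

in the interior of $\mathcal D$. The curvature is jointly real-analytic in $(u,p,\xi)$ and $\mathcal I$ is compact. So $\Phi$ is real-analytic on the open set

$$\mathcal O=\{u:v_2^*>v_1^*\text{ for all }p\in\mathcal P\}.$$

Choose $\nu_1>\nu_0$ so large that the quadrant $\{\theta\le\theta_0,\ \nu\ge\nu_1\}$ lies in $\mathcal O$.

*Step 2: case (A).* The segment from $u_0$ to $(\theta_0,\nu_1)$ lies in $\mathcal O$, so $\Phi$ vanishes on the quadrant. For small $\varepsilon$ the quadrant contains $\square_\varepsilon$. But $\iint_{\square_\varepsilon}\Phi<0$ by Lemma 2 and Fubini's theorem, a contradiction.

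*Step 3: case (B).* The same segment now crosses a point where $v_1^*=v_2^*$, and we go around it in the complex plane. Fix $\theta=\theta_0$ and let $V=\mathrm e^\nu$ be complex. Then $v_1^*$ and $c_1$ are positive constants, while $v_2^*=\psi V$ and $c_2=\chi V$ with $\psi,\chi>0$.

Call $V$ *singular* if $Q$ has a double root, or a root with $y_n=\pm\mathrm i\Gamma_n\xi$ for some $n$ and some $\xi\in\Xi_L$. The discriminant of $Q$ is a polynomial in $V$ that is positive for $V>0$. For each purely imaginary $y$, including $y=0$:

- $Q(v_1^*-y)$ is affine in $V$ and equals $(y-c_1)(y-v_1^*)\ne0$ at $V=0$;
- $Q(v_2^*-y)$ is quadratic in $V$ with leading coefficient $\psi\chi\neq0$.

The singular set is therefore countable. It is closed because $\Xi_L$ is compact. It contains $0$, and it contains no positive $V$ with $v_1^*\neq v_2^*$. Its complement is path-connected, so we can join $\mathrm e^{\nu_0}$ to $\mathrm e^{\nu_1}$ by a path of nonsingular points.

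Along this path the two roots of $Q$ continue holomorphically in $(\theta,V)$. Near each point of the path, the quantities $y_n^2+\Gamma_n^2\xi^2$ are bounded away from zero, uniformly in $\xi\in\Xi_L$. The denominator in $\pi_n^j$ equals $-Q'(\lambda_j)/(y_1y_2)$, which is also nonzero. By (12), the curvatures continue holomorphically, with locally uniform bounds that do not depend on $\xi$. Identity (16) thus persists along the path.

At the endpoint the continued roots are $\lambda_3$ and $\lambda_4$, possibly exchanged. So (16) holds near $(\theta_0,\nu_1)$, either for $\mathfrak m$ or for $\mathfrak m$ with the labels $3$ and $4$ exchanged. Both are nonzero positive measures, and the contradiction of Step 2 applies. This proves (15).

*Step 4: the loop.* Around each $u_i$ draw a circle of signed area $\epsilon\alpha_i$. Join these circles to $u_0$ by segments, each traversed once in each direction. Parametrize the resulting closed curve smoothly, with all derivatives vanishing at the corners. The segments cancel, and Stokes' theorem shows that the holonomy is $\epsilon\big(\sum_i\alpha_i\kappa(u_i)+o(1)\big)$, uniformly on $\mathcal I$. It is negative for small $\epsilon$. ∎

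By continuity and compactness, there are $\mathfrak h>0$ and a compact neighborhood $\mathcal P'$ of $\mathcal P$ such that, for all small $|\mu|$,

$$\mathfrak a_j(\xi)\le-\mathfrak h\qquad(j=3,4,\quad p\in\mathcal P',\quad|\xi|\in\Xi_L).\tag{17}$$

### 3.3 Exponential stabilization

**Theorem 1.** Let Assumption 1 hold, and let $\mathcal U$ be any neighborhood of $u_0$. There exist a loop $\mathcal C$ in $\mathcal U$, a neighborhood $\mathcal P'$ of $\mathcal P$, and positive constants $\zeta,\omega^\star,\mu^\star,N^\star,\delta,C^\star$ with the following properties. They hold for all $p\in\mathcal P'$, $0<\omega\le\omega^\star$, $|\mu|\le\mu^\star\omega$, $N\ge N^\star$ and every initial phase.

1. Under the periodic schedule, every solution of the nonlinear system (5) with $\|z(0)\|_{H^2}\le\delta\omega$ is global and satisfies
$$\|z(t)\|_{H^2}\le C^\star\mathrm e^{-\zeta\omega t}\|z(0)\|_{H^2}.$$

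2. Under either schedule, every solution of the linearized system (6) satisfies
$$\mathbb E\|z(t)\|_{L^2}^2\le C^\star\mathrm e^{-2\zeta\omega t}\|z(0)\|_{L^2}^2.$$

3. Under the Markov schedule, let $0<\epsilon<1$ and $\|z(0)\|_{H^2}\le\delta\omega\sqrt\epsilon$. With probability at least $1-\epsilon$, the solution of (5) is global and
$$\|z(t)\|_{H^2}\le C^\star\epsilon^{-1/2}\mathrm e^{-\zeta\omega t}\|z(0)\|_{H^2}\qquad\text{for all }t\ge0.$$

4. Under either schedule along the reversed loop $\mathcal C(-\phi)$, system (6) has a nonzero solution with
$$\mathbb E\|z(t)\|_{L^2}^2\ge(C^\star)^{-1}\mathrm e^{2\zeta\omega t}\|z(0)\|_{L^2}^2.$$

**Remark 2.** The proof applies to any loop in $\mathcal D$ that satisfies (17), and to any $\zeta\in(0,\mathfrak h)$. We give no lower bound on $\mathfrak h$ or $\omega^\star$, and both may be small. For $0<\mu\le\mu^\star\omega$, the theorem stabilizes the flow by cycling through settings that are all unstable.

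**Remark 3.** In their stationary regimes, the chains in parts 2 and 4 are time reversals of each other. They have the same distribution of settings and the same autocovariance of the spacing. On the ring, neither statistic can therefore decide whether random spacing helps or harms.

The next theorem shows that the ingredients of Theorem 1 are needed.

**Theorem 2.** Let $\mu=0$, and let the disc $\mathcal D$ be small enough. Let $u(t)$ be any $C^1$ schedule in $\mathcal D$, however fast. The $L^2$ norm of the solution operator of (6) is bounded below by a positive constant for all $t\geq0$ in each of the following cases:

1. only AVs are present;
2. Assumption 1 holds and the spacing is constant;
3. Assumption 1 holds, $V_2$ is constant, $\iota_1=\iota_2$, and $g_2>g_1$ at $u_0$.

## 4 Lyapunov Analysis

### 4.1 Target system along the schedule

Take $\mathcal D\subset\mathcal U$. To treat both orientations together, fix a sign $\mathsf s=\pm1$ and a loop with $\mathsf s\,\mathfrak a_j\le-\mathfrak h$ on the set in (17). The loop of Lemma 3 has $\mathsf s=1$, and its reversal has $\mathsf s=-1$.

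For each $k\ne0$, the generator of $(\hat z,\bar v,\phi)$ is $\mathcal L=\mathcal L_0+\omega\partial_\phi^N$. Here

$$\partial_\phi^NF=N\big[F(\phi+1/N)-F(\phi)\big]$$

is taken at fixed $(\hat z,\bar v)$, and $\partial_\phi^\infty=\partial_\phi$. The operator $\mathcal L_0$ differentiates along the flow at fixed $\phi$, which by (4) and (10) is

$$\dot Z=\Big(\Lambda+\mu B-\sum_n\Gamma_ne_nM^n\Big)Z,\qquad\dot e_n=-\Gamma_ne_n.\tag{18}$$

We also have $\partial_\phi Z=M^\phi Z$, where $M^\phi=(\partial_\phi\mathbf T)\mathbf T^{-1}$, and $\partial_\phi e_n=-(v_n^*\circ\mathcal C)'$.

### 4.2 Construction of the Lyapunov functional

We use weights that spread the holonomy evenly around the loop, and off-diagonal correctors of Kawashima type. Rodrigues and Zumbrun [16] use these two devices for spatially periodic coefficients. Here the weights depend on the wavenumber, and further terms account for the lag $e$.

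Define

$$h_j(\xi,\phi)=\exp\Big(2\phi\,\mathfrak a_j(\xi)-2\int_0^\phi\mathcal A_j[\mathcal C']\Big),\qquad X_0=\operatorname{diag}(1,1,\mathsf sh_3,\mathsf sh_4),$$

where $\mathcal A_j$ is evaluated at $\bar v=v^*$. The weights are smooth, positive and periodic in $\phi$, and they satisfy

$$\partial_\phi h_j+2\mathcal A_j[\mathcal C']h_j=2\mathfrak a_jh_j.\tag{19}$$

Write $\mathcal S(Y)=Y^*X_0+X_0Y$. Define Hermitian matrices $X_1,X_2,X_3$ with zero diagonal by setting, for $j\ne l$ and $n=1,2$,

$$(X_n)_{jl}=\frac{\Gamma_n\mathcal S(M^n)_{jl}}{\bar\Lambda_j+\Lambda_l-\Gamma_n},\qquad(X_3)_{jl}=-\frac{R_{jl}}{\bar\Lambda_j+\Lambda_l},$$

where $\Lambda_j$ are the diagonal entries of $\Lambda$ and

$$R=\partial_\phi X_0+\mathcal S(M^\phi)-\sum_{n=1}^2(v_n^*\circ\mathcal C)'X_n.$$

The reciprocal of each denominator has the form $\xi/(\mathrm i(\lambda_j-\lambda_l)-\xi\gamma)$ with $\gamma$ a real constant. Hence $X_1,X_2,X_3$ are smooth up to $\xi=0$ and vanish there. For a constant $K>0$, put

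$$X=X_0+e_1X_1+e_2X_2+K|e|^2I+\omega X_3,\qquad E=Z^*XZ.\tag{20}$$

**Lemma 4.** Let $0<\zeta<\mathfrak h$. There are positive constants $K,\varrho,\omega^\star,\mu^\star,N^\star$ such that, for the parameter ranges of Theorem 1 and all $k\ne0$,

$$\mathcal LE\le-2\zeta\omega|E|-\varrho\omega|Z|^2.\tag{21}$$

If $\mathsf s=1$, the matrix $X$ is also uniformly positive definite.

**Proof.** We write $C$ for constants independent of $K$, and $C_K$ for those that may depend on it. All are uniform in $k$, $p$, $\omega$, $\mu$ and $N$.

*The action of $\mathcal L_0$.* We have

$$\Lambda^*X_0+X_0\Lambda=-2\operatorname{diag}(\Gamma_1,\Gamma_2,0,0).$$

By Lemma 1, $\mathcal S(M^n)$ has zero diagonal. The definition of $X_n$ therefore gives

$$\Lambda^*X_n+X_n\Lambda-\Gamma_nX_n=\Gamma_n\mathcal S(M^n).$$

So the terms linear in $e$ cancel when $\mathcal L_0$ acts on $Z^*(X_0+e_1X_1+e_2X_2)Z$. The remainder is at most $C(|e|^2+|\mu|)|Z|^2$. Next, (13) and $\operatorname{Re}\Lambda\le0$ give

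$$\mathcal L_0\big(K|e|^2|Z|^2\big)\le\big(-K\underline\Gamma|e|^2+C_K|\mu|\big)|Z|^2.$$

Finally, $\mathcal L_0(\omega Z^*X_3Z)$ equals $-\omega Z^*(R-\operatorname{diag}R)Z$, up to an error of at most $C(\omega|e|+|\mu|)|Z|^2$.

*The action of $\partial_\phi^N$.* The matrix $\mathbf T^*X\mathbf T$ has uniformly bounded second derivatives in $\phi$. Hence

$$\big|\partial_\phi^NE-Z^*RZ\big|\le C_K(|e|+\omega+1/N)|Z|^2.$$

The entries $R_{11}$ and $R_{22}$ are bounded. By (19), $R_{jj}=2\mathsf s\,\mathfrak a_jh_j+O(|e|)$ for $j=3,4$.

*Conclusion.* Put $E_0=|Z_1|^2+|Z_2|^2+h_3|Z_3|^2+h_4|Z_4|^2$, which is uniformly equivalent to $|Z|^2$. Adding the estimates, the off-diagonal part of $R$ cancels. For small $\omega$ we get

$$\mathcal LE\le-2\mathfrak h\omega E_0+\Big[(C-K\underline\Gamma)|e|^2+C_K\big(\omega|e|+\omega^2+\omega/N+|\mu|\big)\Big]|Z|^2.$$

Fix $K$ with $K\underline\Gamma\ge C+1$. Using $|E|\le E_0+C_K(|e|+\omega)|Z|^2$ and $C_K\omega|e|-|e|^2\le C_K^2\omega^2/4$, we find, with a new constant,

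$$\mathcal LE+2\zeta\omega|E|\le-2(\mathfrak h-\zeta)\omega E_0+C_K\big(\omega^2+\omega/N+|\mu|\big)|Z|^2.$$

This implies (21) when $\omega^\star$, $\mu^\star$ and $1/N^\star$ are small enough.

For $\mathsf s=1$ we have $X\ge X_0-(C^2/4K+C\omega)I$. This is uniformly positive if $K$ was chosen large enough and $\omega^\star$ is small. ∎

We now extend the functional to the nonlinear system, with $\mathsf s=1$. Let $\boldsymbol\Pi$ be the Fourier multiplier with symbol $\mathbf T^*X\mathbf T$ for $k\ne0$ and $I$ for $k=0$. Let $\mathbf T^\sharp(z)$ be the matrix $\mathbf T$ at $\xi=0$, with $(\rho^*,\bar v)$ replaced by $(\rho,v)$. Put

$$\Sigma(z)=\mathbf T^\sharp(z)^{\mathsf T}\,X|_{\xi=0}\,\mathbf T^\sharp(z).$$

Since $X|_{\xi=0}$ is diagonal, $\Sigma(z)\mathbf J(z)$ is symmetric. The operator $\mathbf R=\boldsymbol\Pi-\Sigma(0)$ is self-adjoint and has symbol $O(1/|k|)$, so it is bounded from $H^{-1}$ to $L^2$. Define

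$$\mathcal V=\langle z,\boldsymbol\Pi z\rangle+\langle z_{xx},\mathbf Rz_{xx}\rangle+\int_0^Lz_{xx}^{\mathsf T}\Sigma(z)z_{xx}\,dx.\tag{22}$$

**Lemma 5.** There are $\delta_1,C_1>0$ such that, along (5) and as long as $\|z\|_{H^2}\le\delta_1\omega$,

$$C_1^{-1}\|z\|_{H^2}^2\le\mathcal V\le C_1\|z\|_{H^2}^2,\qquad\mathcal L\mathcal V\le-2\zeta\omega\mathcal V.$$

**Proof.** Write $\|z\|$ for the $H^2$ norm, which controls $z$ and $z_x$ in $L^\infty$. The quadratic part of $\mathcal V$ is

$$\mathcal V_0=\langle z,\boldsymbol\Pi z\rangle+\langle z_{xx},\boldsymbol\Pi z_{xx}\rangle,$$

and $|\mathcal V-\mathcal V_0|\le C\|z\|^3$. This gives the norm equivalence.

Along the linearized system, the mean of $\tilde\rho$ is zero and the mean of $\tilde v$ decays at rate at least $\underline\Gamma$. Lemma 4 and Parseval's identity then give, for some $\varrho'>0$ and after reducing $\omega^\star$ if necessary,

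$$\mathcal L^{\rm lin}\mathcal V_0\le-2\zeta\omega\mathcal V_0-\varrho'\omega\|z\|^2.$$

For an $H^3$ solution of (5),

$$z_t=-\mathbf J(0)z_x+\mathbf G'(0)z+n_0,\qquad(z_{xx})_t=-\mathbf J(z)z_{xxx}+\mathbf G'(0)z_{xx}+n_2,$$

with $\|n_0\|_{L^2}+\|n_2\|_{L^2}\le C\|z\|^2$. The difference $\mathcal L\mathcal V-\mathcal L^{\rm lin}\mathcal V_0$ consists of the following terms, each bounded by $C\|z\|^3$.

- The terms containing $n_0$ or $n_2$.
- The term $-2\langle\mathbf Rz_{xx},(\mathbf J(z)-\mathbf J(0))z_{xxx}\rangle$. Its second factor has $H^{-1}$ norm at most $C\|z\|^2$, and $\mathbf R$ maps $L^2$ to $H^1$.
- The term $-2\int z_{xx}^{\mathsf T}\Sigma(z)\mathbf J(z)z_{xxx}=\int z_{xx}^{\mathsf T}\,\partial_x\big(\Sigma(z)\mathbf J(z)\big)\,z_{xx}$, whose linear counterpart is zero.
- The terms containing $\Sigma'(z)z_t$, or $\Sigma(z)-\Sigma(0)$, or a derivative or difference quotient of the latter in $(\bar v,\phi)$.

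Hence

$$\mathcal L\mathcal V\le-2\zeta\omega\mathcal V-\varrho'\omega\|z\|^2+C\|z\|^3,$$

and the claim follows for small $\delta_1$. After the integration by parts above, every term in $\mathcal L\mathcal V$ is continuous on $H^2$. The computation therefore extends to $H^2$ solutions by approximation between jumps. ∎

### 4.3 Proof of Theorem 1

*Parts 2 and 4.* For a fixed $k$, the mode $\hat z$ grows at most at a deterministic exponential rate, so Dynkin's formula [8] applies to $E$. For $\mathsf s=1$, (21) gives $\mathbb EE(t)\le\mathrm e^{-2\zeta\omega t}E(0)$. Summing over $k$ and adding the decaying mean proves part 2.

For $\mathsf s=-1$, take $k=2\pi/L$ and $Z(0)=(0,0,1,0)^{\mathsf T}$, with the conjugate datum at $-k$. Since $e(0)=0$, we have $E(0)=-h_3<0$. Inequality (21) gives $\mathcal L(-E)\ge2\zeta\omega(-E)$. Thus $\mathbb E(-E(t))\ge h_3\mathrm e^{2\zeta\omega t}$, and $|E|\le C|\hat z|^2$ proves part 4.

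*Parts 1 and 3.* Let $\tau$ be the first time at which $\|z\|_{H^2}=\delta_1\omega$. This norm is continuous in time, and the solution exists up to $\tau$. By Lemma 5 and Dynkin's formula,

$$\Psi(t)=\mathrm e^{2\zeta\omega(t\wedge\tau)}\mathcal V(t\wedge\tau)$$

is a nonnegative supermartingale. The maximal inequality gives $\sup_t\Psi(t)\le\mathcal V(0)/\epsilon$ with probability at least $1-\epsilon$. On this event,

$$\|z(t)\|_{H^2}\le C_1\epsilon^{-1/2}\mathrm e^{-\zeta\omega t}\|z(0)\|_{H^2}\qquad(t\le\tau).$$

With $\delta=\delta_1/(2C_1)$, this forces $\tau=\infty$ and proves part 3. For the periodic schedule, $\Psi$ is deterministic and nonincreasing. The same argument with $\epsilon=1$ proves part 1. ∎

**Remark 4.** If the lag is neglected, so that $\bar v=v^*(u(t))$ as in [26], parts 2 and 4 remain true. Take $X=X_0+\omega X_3$ and $R=\partial_\phi X_0+\mathcal S(M^\phi)$, with $M^\phi$ now computed along $\bar v=v^*$. By Lemma 1 the diagonal of $R$ is unchanged, and the proof of Lemma 4 applies with $e=0$.

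### 4.4 Proof of Theorem 2

Along a $C^1$ schedule, $\dot Z=(\Lambda+M[\dot u,\dot{\bar v}])Z$. Multiply each $Z_j$ by $\exp(\mathrm ik\int_0^t\lambda_j)$. On a fixed interval $[0,T]$, the resulting system has coefficients bounded uniformly in $k$. Its off-diagonal entries tend weakly to zero as $k\to\infty$, by the Riemann–Lebesgue lemma and the separation of the speeds. By the Arzelà–Ascoli theorem, the solutions converge to those of the diagonal system at $\xi=0$.

The limiting amplification of family $j=3,4$ is thus $\exp\int_0^T\mathcal A_j|_{\xi=0}$, evaluated along $(u(t),\bar v(t))$. Since $\mathbf T$ and $\mathbf T^{-1}$ are bounded, in cases 2 and 3 it suffices to bound $\int_0^T(\mathcal A_3+\mathcal A_4)$ from below, uniformly in $T$.

Put $\Delta=\bar v_1-\bar v_2$. Orthogonality of $o^3,o^4$ gives $\pi_n^3+\pi_n^4=1$, and (8) gives

$$\sigma^3+\sigma^4=c_2\frac{Q'(\bar v_2)}{Q(\bar v_2)}=1-\frac{c_1+c_2}\Delta.$$

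At $\xi=0$, formula (12) therefore yields

$$\mathcal A_3+\mathcal A_4=\mathrm d\Big(\sum_n\big(\tfrac12\ln a_n-\tfrac32\ln g_n\big)-\theta\Big)+\frac{c_1+c_2}\Delta\,\mathrm d\theta.\tag{23}$$

The exact part has a bounded integral. In case 2 the last term vanishes, which proves that case.

In case 3, the function $\Delta^*(\theta)=v_1^*-v_2^*$ has derivative $(g_2-g_1)a_2\rho_2^*>0$ on a small disc, and $\dot\Delta=\Gamma_1(\Delta^*(\theta)-\Delta)$. We can write $\Delta=\Delta^*(\vartheta(t))$, and $\dot\Delta$ then has the sign of $\theta-\vartheta$. Let $G(\theta)$ be a primitive of $c_1+c_2>0$. The bounded function

$$\Upsilon=\frac{G(\theta)}{\Delta^*(\vartheta)}+\int_{\theta_0}^{\vartheta}\frac{G\,(\Delta^*)'}{(\Delta^*)^2}$$

satisfies

$$\frac{(c_1+c_2)\dot\theta}\Delta=\dot\Upsilon+\frac{(G(\theta)-G(\vartheta))\dot\Delta}{\Delta^2}\ge\dot\Upsilon.$$

So the integral of (23) is bounded below.

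In case 1 all quantities are scalars, and (6) becomes

$$\tilde v_t+(\bar v-\rho^*\beta)\tilde v_x=-\Gamma w,\qquad w_t+\bar vw_x=-\Gamma w+(\dot\beta/\beta)(w-\tilde v).$$

The two speeds are distinct, and the first equation has no zero-order term in $\tilde v$. The same limit $k\to\infty$ shows that the amplitude of $\tilde v$ is conserved. ∎

## 5 Numerical Design

The loop can be computed by linear programming. Choose a grid of settings $u_i$ in the interior of $\mathcal D$ and a finite subset of $\mathcal I$. Maximize $t$ subject to $\sum_i|\alpha_i|\le1$ and to $\sum_i\alpha_i\kappa(u_i)\le-t$ on that subset. By (15) and uniform continuity, sufficiently fine grids give a positive value, and the solution then satisfies (15) on all of $\mathcal I$. Step 4 of Lemma 3 turns it into a schedule.

As an illustration, take the data of [26]: $\rho^*=(150,75)$ veh/km, $a=(10,40)$ m², $W=6$ m, $(V_1,V_2)=(80,60)$ km/h, $\gamma=(2.5,2)$ and $\overline{AO}=(0.9,0.85)$. Formula (1) gives $v^*\approx(29.3,13.3)$ km/h, so case (B) applies. At $\xi=0$, (23) gives

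$$\kappa_3+\kappa_4=-\frac{c_1v_2^*+c_2v_1^*}{(v_1^*-v_2^*)^2}\approx-9.3,$$

and (12) gives $\kappa_3\approx-9.4$ and $\kappa_4\approx0.1$. A single small circle would damp the short waves of one family and amplify those of the other. This is why Lemma 3 combines several circles. These rounded values play no role in the proofs, and we report no simulation of the PDE.

## 6 Conclusion

For the two-class ARZ model on a ring with distinct positive equilibrium speeds, an arbitrarily small and slow cycle of the AV spacing and set speed stabilizes uniform flow locally and exponentially, without measuring the traffic. The cycle may be periodic or, with stability understood in probability, Markovian. Its orientation decides between decay and growth.

Several questions remain open. We do not know the best rate attainable under a given bound on the modulation, or whether large waves can be removed. When the AVs are the slower class, we have not shown that one loop serves an arbitrary compact set of parameters. It would also be useful to combine such schedules with ramp metering on an open road.

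## References

[1] L. Arnold, H. Crauel, and V. Wihstutz. Stabilization of linear systems by noise. *SIAM J. Control Optim.*, 21(3):451–461, 1983.

[2] J. Auriol, M. Pereira, and B. Kulcsar. Mean-square exponential stabilization of coupled hyperbolic systems with random parameters. *IFAC-PapersOnLine*, 2023.

[3] A. Aw and M. Rascle. Resurrection of "second order" models of traffic flow. *SIAM J. Appl. Math.*, 60(3):916–938, 2000.

[4] N. Bekiaris-Liberis and A. I. Delis. PDE-based feedback control of freeway traffic flow via time-gap manipulation of ACC-equipped vehicles. *IEEE Trans. Control Syst. Technol.*, 29(1):461–469, 2021.

[5] M. V. Berry. Geometric amplitude factors in adiabatic quantum transitions. *Proc. R. Soc. Lond. A*, 430:405–411, 1990.

[6] M. Burkhardt, H. Yu, and M. Krstic. Stop-and-go suppression in two-class congested traffic. *Automatica*, 125:109381, 2021.

[7] T. Crin-Barat, L.-Y. Shou, and Q. Zhu. Long-time dynamics of partially dissipative hyperbolic systems with non-autonomous coefficients. arXiv:2609.11329, 2026.

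[8] M. H. A. Davis. *Markov Models and Optimization*. Chapman & Hall, 1993.

[9] Yu. B. Gaididei et al. Controlling traffic jams by time modulating the safety distance. *Phys. Rev. E*, 88:042803, 2013.

[10] J. C. Garrison and E. M. Wright. Complex geometrical phases for dissipative systems. *Phys. Lett. A*, 128:177–181, 1988.

[11] A. Hayat, B. Piccoli, and S. Truong. Dissipation of traffic jams using a single autonomous vehicle on a ring road. *SIAM J. Appl. Math.*, 83(3), 2023.

[12] T. Kato. The Cauchy problem for quasi-linear symmetric hyperbolic systems. *Arch. Ration. Mech. Anal.*, 58:181–205, 1975.

[13] J. R. Lane, C. Guria, J. Höller, T. D. Montalvo, Y. S. S. Patil, and J. G. E. Harris. Geometric amplification via non-Hermitian Berry phase. arXiv:2503.23197, 2025.

[14] S. M. Meerkov. Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control*, 25(4):755–762, 1980.

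[15] R. Mohan and G. Ramadurai. Heterogeneous traffic flow modelling using second-order macroscopic continuum model. *Phys. Lett. A*, 381(3):115–123, 2017.

[16] L. M. Rodrigues and K. Zumbrun. Periodic-coefficient damping estimates, and stability of large-amplitude roll waves in inclined thin film flow. *SIAM J. Math. Anal.*, 48(1):268–280, 2016.

[17] Y. Shizuta and S. Kawashima. Systems of equations of hyperbolic-parabolic type with applications to the discrete Boltzmann equation. *Hokkaido Math. J.*, 14:249–275, 1985.

[18] R. E. Stern et al. Dissipation of stop-and-go waves via control of autonomous vehicles: field experiments. *Transp. Res. Part C*, 89:205–221, 2018.

[19] Y. Sugiyama et al. Traffic jams without bottlenecks: experimental evidence for the physical mechanism of the formation of a jam. *New J. Phys.*, 10:033001, 2008.

[20] M. E. Taylor. *Partial Differential Equations III: Nonlinear Equations*. Springer, 2nd edition, 2011.

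[21] H. Yu and M. Krstic. Traffic congestion control for Aw–Rascle–Zhang model. *Automatica*, 100:38–51, 2019.

[22] H. M. Zhang. A non-equilibrium traffic model devoid of gas-like behavior. *Transp. Res. Part B*, 36(3):275–290, 2002.

[23] L. Zhang and C. Prieur. Stochastic stability of Markov jump hyperbolic systems with application to traffic flow control. *Automatica*, 86:29–37, 2017.

[24] Y. Zhang, J. Auriol, and H. Yu. Operator learning for robust stabilization of linear Markov-jumping hyperbolic PDEs. arXiv:2412.09019, 2024.

[25] Y. Zhang, Y. Cao, H. Yu, and L. Liu. Robust stabilization of linear Markov-jumping hyperbolic PDEs with boundary input delay. arXiv:2607.02081, 2026.

[26] Y. Zhang, H. Yu, J. Auriol, and M. Pereira. Mean-square exponential stabilization of mixed-autonomy traffic PDE system. arXiv:2310.15547, 2023.

[27] Y. Zheng, J. Wang, and K. Li. Smoothing traffic flow via control of autonomous vehicles. *IEEE Internet Things J.*, 7(5):3882–3896, 2020.
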